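# The Star Degree Centrality Problem: A Short Hardness Proof for Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

The *star degree centrality* (SDC) problem asks for an induced star with as many outside neighbors as possible. Camur, Sharkey, and Vogiatzis proved that its decision version is $\mathcal{NP}$-complete on bipartite graphs. We give a shorter proof, which counts the nodes that are *not* in the neighborhood of the star. The reduction, from set cover, needs only two auxiliary nodes, and it requires neither a case analysis on the center nor an exchange argument on the leaves. The same authors also state that the problem is $\mathcal{NP}$-complete on split graphs. We show that this cannot hold unless $\mathcal{P}=\mathcal{NP}$, since every optimal star in a split graph has at most two nodes.

*Key words:* Star degree centrality; Computational complexity; Dominating set; Bipartite graphs; Split graphs

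## 1 Introduction

Group centrality measures the importance of a set of nodes in a network. Its most basic form, the group degree of Everett and Borgatti [1999], counts the nodes outside the group that have a neighbor inside it. Vogiatzis and Camur [2019] required the group to induce a star, and used the resulting *star degree centrality* (SDC) to detect essential proteins in protein-protein interaction networks.

Vogiatzis and Camur [2019] also proved that the SDC problem is $\mathcal{NP}$-complete on general graphs. Their reduction, from independent set, creates a triangle for every edge of the input, so it does not apply to bipartite graphs. They further relate the choice of leaves around a fixed center to set cover when analyzing a greedy algorithm.

Camur et al. [2022, Theorem 3] established $\mathcal{NP}$-completeness on bipartite graphs. Theirs is the closest work to ours and the only earlier proof of this result that we know. Given a set cover instance with a collection $\mathcal S$, they add $|\mathcal S|+3$ auxiliary nodes to the incidence graph. They then treat five types of center separately to show that a good star must be centered at one particular node. Finally, they move nodes in and out of that star until it reaches every element.

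We show that the center never has to be located. The nodes outside the neighborhood of a star always form a *dominating set*, meaning that every other node is adjacent to one of them. A large neighborhood therefore gives a small dominating set, from which a small cover can be read off directly. This makes the five cases, the exchange argument, and all but two of the auxiliary nodes unnecessary.

The ingredients come from the theory of domination and are not ours. The correspondence between large neighborhoods and small dominating sets is classical; see the enclaveless sets of Slater [1977]. The graph we use, an incidence graph with a hub and a pendant node, is a standard gadget for domination in bipartite graphs, as is the step of replacing an element by a set that contains it; see Bertossi [1984] and Chlebík and Chlebíková [2008]. Kutiel [2018] uses a related construction for minimum weight dominating stars. Our contribution is the observation that this argument settles the SDC problem as well. We prove every step, and the only outside result we rely on is the $\mathcal{NP}$-completeness of set cover.

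The paper proceeds as follows. Section 2 fixes the notation. Section 3.1 solves the problem on split graphs in polynomial time, which shows that Theorem 4 of Camur et al. [2022] is false unless $\mathcal P=\mathcal{NP}$. Section 3.2 contains the short proof for bipartite graphs and can be read independently of Section 3.1. Section 4 concludes.

## 2 Problem Definition

Throughout, $G=(V,E)$ is a finite simple undirected graph with $n$ nodes and $m$ edges. For $C\subseteq V$, the *open neighborhood* $N(C)$ consists of the nodes of $V\setminus C$ that have a neighbor in $C$. In particular, $C$ and $N(C)$ are disjoint.

**Definition 1.** An *induced star centered at* $i\in V$ is a set $C=\{i\}\cup L$, where $L$ is a possibly empty set of pairwise non-adjacent neighbors of $i$, called *leaves*. The *star degree centrality* $\vartheta_i$ is the maximum of $|N(C)|$ over the induced stars centered at $i$. A star is *optimal* if it attains $\max_{i\in V}\vartheta_i$.

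**Example 1.** On the path with consecutive nodes $1,\dots,6$, the star $C=\{2,3,4\}$ has $N(C)=\{1,5\}$. The complement of $N(C)$ is $\{2,3,4,6\}$. It consists of the star together with node 6, which the star fails to reach. This complement is a dominating set, although the star itself is not.

**Definition 2.** (Star Degree Centrality) The input is a graph $G$ and an integer $\ell$. The question is whether some induced star $C$, with any center, satisfies $|N(C)|\ge \ell$.

## 3 Complexity Discussion

We first treat split graphs, where the problem is easy, and then bipartite graphs, where it is hard.

### 3.1 Polynomial-Time Cases

**Definition 3.** A graph is *split* if its node set is the disjoint union of a clique $K$ and an independent set $J$.

**Theorem 1.** *In a split graph, every optimal star has at most two nodes. Hence, the SDC problem is solvable in polynomial time on split graphs.*

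*Proof.* Let $C$ be an optimal star with center $i$, and suppose that it has a leaf $j\in J$. Then $i\in K$, and every other neighbor of $j$ also lies in $K$ and so is adjacent to $i$. Deleting $j$ from the star therefore removes no node from its neighborhood, while $j$ itself enters the neighborhood. This contradicts optimality.

Thus all leaves lie in $K$. Since leaves are pairwise non-adjacent, there is at most one. It now suffices to evaluate the $n+m$ stars formed by a single node or a single edge, each of which takes $O(n)$ time. □

**Remark 1.** By Theorem 1, the $\mathcal{NP}$-completeness on split graphs stated in Camur et al. [2022, Theorem 4] would imply $\mathcal P=\mathcal{NP}$. The graph built in their Appendix C is not split once the universe has two elements. In their notation, it contains the edges $(u_1,u_2)$ and $(d_1,d_2)$, and no edge joins these two pairs. In a split graph every edge has an end in the clique, so any two disjoint edges are joined by a third.

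### 3.2 $\mathcal{NP}$-Complete Classes

We reduce from the following problem, which is $\mathcal{NP}$-complete [Karp 1972].

**Definition 4.** (Set Cover) The input is a finite set $U$, a collection $\mathcal S$ of subsets of $U$ whose union is $U$, and a positive integer $k$. The question is whether at most $k$ members of $\mathcal S$ cover $U$.

**Theorem 2.** *The SDC problem is $\mathcal{NP}$-complete on bipartite graphs.*

*Proof.* The problem is in $\mathcal{NP}$, since we can check a proposed star and count its neighbors in polynomial time.

Given a set cover instance $\langle U,\mathcal S,k\rangle$, create one node for each element, one node for each set, and two further nodes $c$ and $p$. Join each set to its elements and to $c$, and join $c$ to $p$:

$$V=U\cup\mathcal S\cup\{c,p\},\qquad E=\{(u,S):u\in S\in\mathcal S\}\cup\{(c,S):S\in\mathcal S\}\cup\{(c,p)\}.$$

This graph is built in polynomial time and is bipartite, with sides $U\cup\{c\}$ and $\mathcal S\cup\{p\}$. Let $\ell=|V|-k-1$.

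Suppose that $I\subseteq\mathcal S$ covers $U$ and $|I|\le k$. Then $C=\{c\}\cup I$ is an induced star centered at $c$, and every node outside $C$ has a neighbor in $C$. Hence $|N(C)|=|V|-|I|-1\ge\ell$.

Conversely, suppose that $|N(C)|\ge\ell$, and let $D=V\setminus N(C)$. Then $|D|\le k+1$. Since $C\subseteq D$, every node outside $D$ has a neighbor in $D$. In particular, $D$ contains $p$ or its only neighbor $c$, so at most $k$ nodes of $D$ are sets or elements. Keep the sets in $D$, and replace each element in $D$ by one set that contains it. The resulting collection has at most $k$ sets, and it covers $U$. Indeed, an element in $D$ is covered by its replacement, and an element outside $D$ has a neighbor in $D$, which is a set containing it. □

**Remark 2.** The graph above is that of Camur et al. [2022] with $c=d_2$ and $p=d_1$, after deleting the $|\mathcal S|+1$ nodes $d_3,\dots,d_{|\mathcal S|+3}$. Those nodes served to force the choice of center. We can drop them because our converse direction holds for an arbitrary set $C\subseteq V$.

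**Remark 3.** The forward direction always produces a star centered at $c$. The same proof therefore shows that deciding whether $\vartheta_i\ge\ell$ for a *given* node $i$ is $\mathcal{NP}$-complete on bipartite graphs.

## 4 Conclusion

We have reproved the $\mathcal{NP}$-completeness of the SDC problem on bipartite graphs by passing from the neighborhood of a star to its complement. One direction of the reduction turns a cover into a dominating star, and the other turns any dominating set into a cover. We have also shown that the problem is solvable in polynomial time on split graphs, so the hardness result does not extend to that class unless $\mathcal P=\mathcal{NP}$.

The converse direction uses nothing about the shape of the group. The same approach may therefore be useful for group degree problems in which the star is replaced by another structure.
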